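# The number of blocks needed by recursive partitions for $K$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way of clustering a massive dataset is to cut the space recursively into hyperrectangles and to replace the instances of each one by their center of mass. We determine how many blocks this requires when the dimension is unrestricted. Let $L(K,\alpha)$ be the least number of blocks that always suffices for the squared error of the replacement to be at most $\alpha$ times the optimal $K$-means error. We prove that, for all $\alpha>1$ and up to a polylogarithmic factor in $K$,
$$L(K,\alpha)=K^{1+\Theta\left(\sqrt{\alpha}/(\alpha-1)\right)}.$$
In particular, $O(K^{1.01})$ blocks achieve a constant factor, and $K^{\Theta(1/\varepsilon)}$ blocks are necessary and sufficient for a factor $1+\varepsilon$, whatever the dimension and the number of instances. In contrast, splitting the longest side of a block, as the Boundary Weighted $K$-means algorithm does, can require exponentially many blocks in the dimension, even for $K=2$.

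## 1 Introduction

Axis-parallel partitions are among the simplest summaries of a dataset. An instance is placed in its block by comparing single coordinates with thresholds, without computing any distance. A clustering algorithm then needs only one weighted point per block. The usual objection is that hyperrectangles fit Euclidean clusters poorly in high dimension. In this article, we measure how much is actually lost.

### 1.1 $K$-means Problem

Let $D$ be a dataset of $n$ instances in $\mathbb R^d$, with repetitions allowed. For a finite set of centroids $C$, let $c_x$ be a centroid closest to $x$, and put
$$E^D(C)=\sum_{x\in D}\|x-c_x\|^2,\qquad OPT_K=\min_{|C|\le K}E^D(C).$$
Throughout, $K\ge2$, entropies use natural logarithms, and the constants in $O(\cdot)$ are absolute.

### 1.2 Recursive Partitions

**Definition 1.** A *cut* divides a block along a hyperplane $\{x_j=\theta\}$, which is given to one of the two sides. A *recursive partition* is obtained from $\mathbb R^d$ by finitely many successive cuts. Its non-empty blocks induce a partition $\mathcal P$ of $D$. The *representative* $\overline P$ of $P\in\mathcal P$ is its center of mass, and the *scatter* of $\mathcal P$ is
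$$\Delta(\mathcal P)=\sum_{P\in\mathcal P}\sum_{x\in P}\|x-\overline P\|^2 .$$

The RP$K$M and BW$K$M algorithms of Capó, Pérez and Lozano [1], [2] build such partitions and minimize the weighted error $E^{\mathcal P}(C)=\sum_P|P|\,\|\overline P-c_{\overline P}\|^2$. For every vector $z$,
$$\sum_{x\in P}\|x-z\|^2=\sum_{x\in P}\|x-\overline P\|^2+|P|\,\|\overline P-z\|^2. \tag{1}$$
Hence the best assignment of whole blocks to $C$ has error $\Delta(\mathcal P)+E^{\mathcal P}(C)$, and
$$E^D(C)\le \Delta(\mathcal P)+E^{\mathcal P}(C). \tag{2}$$
Equality holds if every block is *well assigned*, that is, if its instances share their closest centroid. The scatter is therefore the part of the error that no weighted iteration can remove. It is also the distortion of the partition when it is used as a vector quantizer.

#### 1.2.1 Known bounds on the number of blocks

Earlier work falls into three groups.

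- **Bounds that depend on the dimension.** The grids of [2], [3] have size exponential in $d$. Random projection trees [4] replace $d$ by an intrinsic dimension, but use oblique cuts. Axis-parallel blocks nevertheless continue to be used in place of $K$-means cells, for instance in vector search [5].

- **Partitions with about $K$ blocks.** These are the threshold trees of explainable clustering [6]. With exactly $K$ blocks, the ratio to $OPT_K$ is $O(K\ln\ln K)$ [7] and can be $\Omega(K)$ [8]. Larger trees were proposed in [9]. The work closest to ours is that of Makarychev and Shan [10]. With $(1+\delta)K$ blocks, $\delta<1$, they obtain the ratio $O(\delta^{-1}\ln^2K\ln\ln K)$. They also prove a lower bound $\Omega(\delta^{-1}\ln^2K)$ for a range of small $\delta$.

- **Feature selection.** A number of rescaled coordinates polynomial in $K$ approximately preserves the $K$-means error [11], [12]. A grid on these coordinates gives a constant ratio, with a number of blocks exponential in $K$ or worse (see Lemma A.2).

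We know of no published result that gives a constant ratio with polynomially many blocks in every dimension.

### 1.3 Motivation and contribution

BW$K$M [1] was designed to scale with the dimension by concentrating its cuts near the cluster boundaries. Its analysis does not bound the number of blocks required for a given quality. This leaves three problems.

- **Problem 1.** *Can few blocks achieve a constant ratio, independently of $n$ and $d$?*
- **Problem 2.** *How close to $K$ can their number be?*
- **Problem 3.** *How fast must it grow as the ratio tends to one?*

**Definition 2.** $L(K,\alpha)$ is the least $L$ such that every dataset, in every dimension, has a recursive partition with $|\mathcal P|\le L$ and $\Delta(\mathcal P)\le\alpha\cdot OPT_K$.

Our main result answers all three.

**Theorem 1.** *Let $\varphi(\alpha)=\sqrt\alpha/(\alpha-1)$. There are absolute constants $\beta_1,\beta_2>0$ such that, for all $K\ge2$ and $\alpha>1$,*
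$$\beta_1K^{1+\beta_1\varphi(\alpha)}\;\le\; L(K,\alpha)\;\le\;\beta_2K^{1+\beta_2\varphi(\alpha)}\ln^7K .$$

For large $K$, this gives $L(K,\alpha)=K^{1+\Theta(\varphi(\alpha))}$ uniformly over $1<\alpha\le(\ln K/\ln\ln K)^2$. The upper bound is constructive and consists of three tasks.

- **Task 1:** Find a criterion that bounds the scatter of a block without reference to its diagonal.
- **Task 2:** Build an initial partition with almost linearly many blocks and a constant ratio.
- **Task 3:** Refine that partition until the ratio is $1+\varepsilon$.

Section 2 carries out these tasks, Section 3 gives the lower bounds, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 The partition algorithm

The algorithm receives $D$ and any set $C$ of at most $K$ centroids. Its guarantees are relative to $E^D(C)$.

### 2.1 A criterion for detecting blocks that need no further cuts

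Let $X$ be a uniformly random instance of a block, and let $Y=c_X$. The *gain ratio* of a cut is $I(A;Y)/H(A)$, where $A$ is the side on which $X$ falls. This is Quinlan's splitting criterion [13]. Its denominator measures the growth of the partition, and its numerator measures what the cut reveals about the clusters. The next inequality connects it with squared distances.

**Theorem 2.** *Let $U$ and $Y$ be random variables with finitely many values, with $U$ real. If $I(\mathbf 1_{U>\theta};Y)\le\eta\, H(\mathbf 1_{U>\theta})$ for every $\theta$, then*
$$\operatorname{Var}\big(\mathbb E[U\mid Y]\big)\le 676\,\eta\operatorname{Var}U .$$

Summing over the coordinates shows that a block in which no cut has gain ratio above $\eta$ satisfies
$$(1-676\eta)\sum_{x\in P}\|x-\overline P\|^2\le E^P(C).$$
Such a block may be far from well assigned. Even so, its representative serves it almost as well as all of $C$ does.

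### 2.2 Initial Partition

Each block carries a weight $w_c\in[0,1]$ for every $c\in C$, and a list of points called *anchors*. A centroid is *alive* if its weight is positive. We write $W=\sum_cw_c$ and $\pi=w/W$. At the root, all weights are one and the list is empty.

> **Algorithm 1: Processing a block of the initial partition**
>
> **Parameters:** $\gamma\in(0,1]$, $\tau=K^{-\gamma}$, $\delta=\gamma/2400$.
>
> **Step 1.** If $W=0$, stop. Append a coordinatewise median of $\pi$ to the list if the list is empty, or if its last anchor $a$ satisfies $\pi\{c_j>a_j\}>2/3$ or $\pi\{c_j<a_j\}>2/3$ for some $j$. Let $a$ now denote the last anchor. If only one centroid is alive, stop.
>
> **Step 2.** For each coordinate $j$, sign $\sigma\in\{\pm1\}$ and $s>0$, put
> $$Z(v)=\sigma(v_j-a_j),\qquad q(s)=\pi\{c:Z(c)\ge s\},\qquad b(s)=\ln\frac1{q(s/2)}.$$
> Draw $(j,\sigma,s)$ with density proportional to $s/b(s)$, taken as zero when $b(s)=\infty$.
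>
> **Step 3.** Cut the block into an *outer* child $\{Z>s\}$ and an *inner* child $\{Z\le s\}$. Both inherit the list and the weights. For each $c$, in the child on the side of the hyperplane opposite to $c$, multiply $w_c$ by
> $$\exp\Big(-\frac{b(s)\,|Z(c)-s|}{\delta s}\Big).$$
>
> **Step 4.** Set all weights below $\tau$ to zero, and process both children.

Drawing cuts around a median with density proportional to $s$, and letting nearby centroids enter both children, are ideas of Makarychev and Shan [10]. Multiplicative penalties go back to [14].

Here the penalties let a centroid survive many cuts that separate it from its instances. The factor $b(s)$ makes unbalanced cuts rarer and their penalties larger. It cancels in expectation, so the expected penalty is controlled by a squared Euclidean distance. An instance whose centroid dies falls back on one of the $O(\ln K)$ anchors, and a few further cuts choose among them.

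**Theorem 3.** *For every $\gamma\in(0,1]$ there are a recursive partition with $O(K^{1+3\gamma}\ln^7K)$ blocks and labels $c_P\in C$ such that*
$$\Delta(\mathcal P)\le\sum_{P\in\mathcal P}\sum_{x\in P}\|x-c_P\|^2\le O(\gamma^{-2})\,E^D(C).$$

Since the labels belong to $C$, this also gives an explainable $K$-means clustering with a constant ratio and almost linearly many leaves.

### 2.3 Construction of the thinner partition

The total information that cuts can reveal about $Y$ is at most $\ln K$. Cuts with gain ratio at least $\varepsilon$ can therefore add only $\varepsilon^{-1}\ln K$ to the entropy of the partition. Using entropy to analyze top-down trees is familiar from [15].

Two further points need care. Entropy counts all instances equally, whereas the error does not, so we first separate the distance scales. We must also convert the entropy bound into a bound on the number of blocks.

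> **Algorithm 2: Partition with ratio $1+O(\varepsilon)$**
>
> **Step 1.** Keep $O(K^2/\varepsilon^2)$ rescaled coordinates (Lemma A.1).
>
> **Step 2.** Build the partition of Theorem 3 with $\gamma=1$.
>
> **Step 3.** Divide each block according to an estimate of the distance to its label (Lemma A.6).
>
> **Step 4.** At each relevant scale, repeatedly take the balanced cut of largest gain ratio, and truncate the resulting tree (Lemma A.5).

**Theorem 4.** *For every $\varepsilon\in(0,1]$ there is a recursive partition with $K^{O(1/\varepsilon)}$ blocks and $\Delta(\mathcal P)\le(1+\varepsilon)E^D(C)$.*

### 2.4 Additional Remarks

The triangle inequality gives $\sqrt{E^{\mathcal P}(C')}\le\sqrt{E^D(C')}+\sqrt{\Delta(\mathcal P)}$ for every $C'$. Suppose that $\Delta(\mathcal P)\le\alpha\, OPT_K$ and $K'\le K$. By (2), any $\lambda$-approximate solution of weighted $K'$-means on the representatives has error at most $\big(\alpha+\lambda(1+\sqrt\alpha)^2\big)OPT_{K'}$ on $D$. One partition with $O(K^{1.01})$ blocks thus preserves the problem within a constant factor for all $K'\le K$.

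Theorem 4 concerns the representatives. It does not assert that grouping its blocks into $K$ clusters loses only a factor $1+\varepsilon$.

## 3 Hard datasets

In this section, we show that neither construction can be improved beyond the constant in the exponent and the logarithmic factor. The bounds concern $\Delta(\mathcal P)$, so by (1) they also apply to every clustering that keeps the blocks whole.

The first family consists of small clouds around random centroids, as do the lower bounds in [6], [10]. We show that most of each cloud is broken into many pieces.

**Theorem 5.** *There is an absolute constant $\beta>0$ such that $L(K,\alpha)\ge\beta K^{1+1/(104\sqrt\alpha)}$ for all $\alpha>1$.*

In the second family, each coordinate carries only $O(\varepsilon)$ information about the cluster.

**Theorem 6.** *For $0<\varepsilon\le1/36$, we have $L(K,1+\varepsilon)\ge K^{1/(108\varepsilon)}$. This holds even if arbitrary partitions into hyperrectangles are allowed.*

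Finally, the choice of the cuts matters. BW$K$M starts from the smallest bounding box of $D$ and always splits a longest side of the selected block, possibly after shrinking the block to the bounding box of its instances.

**Proposition 7.** *For every $\alpha\ge1$ there are arbitrarily large datasets with $d=O(\alpha\ln n)$ on which this rule needs at least $n/4$ blocks to reach $\Delta(\mathcal P)\le\alpha\, OPT_2$, however the blocks to be split are selected.*

## 4 Conclusions

Recursive axis-parallel partitions can match optimal $K$-means quantization within any fixed factor $\alpha>1$, using polynomially many blocks in every dimension. The optimal exponent exceeds one by $\Theta(1/\sqrt\alpha)$ for large $\alpha$, and by $\Theta(1/\varepsilon)$ for $\alpha=1+\varepsilon$.

Our constants are large, and we have not evaluated the algorithms experimentally. We also leave open whether the factor $\ln^7K$ can be removed. For large $K$, it affects the order of the excess exponent only when $\alpha$ is larger than $(\ln K/\ln\ln K)^2$.

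## Appendix

We begin with the criterion of Section 2.1.

**Proof of Theorem 2.** Translate $U$ so that $0$ is a median. The mean is within one standard deviation of a median, so $\mathbb EU^2\le2\operatorname{Var}U$. Let $\sigma_\pm^2=\mathbb EU_\pm^2$, where $U_\pm$ are the positive and negative parts of $U$.

For $\theta>0$, write $q=\Pr(U>\theta)$ and $p=\Pr(U>\theta\mid Y)$. Then $q\le\min\{1/2,\sigma_+^2/\theta^2\}$ and
$$\mathbb E[U_+\mid Y]-\mathbb EU_+=\int_0^\infty(p-q)\,d\theta .$$
Thresholds with $q=0$ contribute nothing. Let $\mathrm{kl}$ denote binary relative entropy. Since $q\le1/2$, the hypothesis gives $\mathbb E\,\mathrm{kl}(p\|q)\le2\eta q\ln(1/q)$. Moreover,
$$\mathrm{kl}(p\|q)\ge p\ln\frac pq-p+q=\int_q^p\ln\frac vq\,dv .$$
The last expression is at least $(p-q)^2/(2\max\{p,q\})$. When $p\ge q$, it is also at least $\frac12(p-q)\ln(p/q)$, by concavity of the logarithm.

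Write $p-q=u_1+u_2$, where $u_1=(p-q)\mathbf 1\{p>q^{2/3}\}$.

For $u_1$, we have $\mathrm{kl}(p\|q)\ge\frac16u_1\ln(1/q)$, and so $\mathbb Eu_1\le12\eta q$. As $0\le u_1\le1$,
$$\mathbb E\Big(\int_0^\infty u_1\,d\theta\Big)^2\le\mathbb E\int_0^\infty2\theta u_1\,d\theta\le12\eta\sigma_+^2 .$$

For $u_2$, we have $u_2^2\le2q^{2/3}\mathrm{kl}(p\|q)$, and so $\mathbb Eu_2^2\le4\eta q^{5/3}\ln(1/q)\le5\eta q^{4/3}$. Minkowski's inequality gives
$$\Big\|\int_0^\infty u_2\,d\theta\Big\|_{L^2}\le\sqrt{5\eta}\int_0^\infty\min\{1,(\sigma_+/\theta)^{4/3}\}\,d\theta=4\sqrt{5\eta}\,\sigma_+ .$$

Thus $\mathbb E[U_+\mid Y]$ has standard deviation at most $13\sqrt\eta\,\sigma_+$. The same argument applies to $U_-$. Finally, $\sigma_++\sigma_-\le\sqrt{2\mathbb EU^2}\le2\sqrt{\operatorname{Var}U}$. ∎

The next lemma is a standard form of feature sampling; see [12] for sharper versions. We include a proof of the form that we need.

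**Lemma A.1.** *For $\eta\in(0,1)$ there is a non-negative diagonal matrix $S$, with $O(K^2/\eta^2)$ non-zero entries, such that for every choice of points $z_x\in\operatorname{span}C$,*
$$\Big|\sum_{x\in D}\|S(x-z_x)\|^2-\sum_{x\in D}\|x-z_x\|^2\Big|\le\eta\sum_{x\in D}\|x-z_x\|^2 .$$

**Proof.** Let the columns of $V$ be an orthonormal basis of a subspace containing $C$, of dimension $1\le k\le K$. Let $V_j$ be the $j$-th row of $V$, and let $e_x$ be the component of $x$ orthogonal to the subspace. Put $Q_j=\sum_x(e_x)_j^2$ and $Q=\sum_jQ_j$.

Choose probabilities $p_j$ with $2kp_j\ge\|V_j\|^2$ and $2Qp_j\ge Q_j$. Sample $N=\lceil48K^2/\eta^2\rceil$ coordinates independently, and let $S_{jj}^2$ be the number of occurrences of $j$ divided by $Np_j$ (zero if $j$ does not occur). Computing variances gives
$$\mathbb E\Big(\sum_x\|Se_x\|^2-Q\Big)^2\le\frac{2Q^2}N,\qquad \mathbb E\sum_x\|V^TS^2e_x\|^2\le\frac{2kQ}N,\qquad \mathbb E\|V^TS^2V-I\|_F^2\le\frac{2k^2}N .$$
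By Markov's inequality, with probability at least $1/2$ the three random quantities are at most $\eta^2Q^2/4$, $\eta^2Q/4$ and $\eta^2/4$, respectively.

Write $x-z_x=e_x+Vu_x$ and $Q'=\sum_x\|u_x\|^2$. The error in the statement is then at most $\frac\eta2Q+\eta\sqrt{QQ'}+\frac\eta2Q'\le\eta(Q+Q')$. ∎

This yields a crude partition, which we will use only for very few centroids.

**Lemma A.2.** *There are a recursive partition with $K^{O(K^2)}$ blocks and labels $c_P\in C$ such that $\sum_P\sum_{x\in P}\|x-c_P\|^2\le27E^D(C)$.*

**Proof.** Take $S$ from Lemma A.1 with $\eta=1/2$. Cut each retained coordinate at the midpoints between consecutive values taken by the centroids. For each block, let $g$ be the point whose retained coordinates are the nearest such values. Every $x$ in the block satisfies $\|S(x-g)\|\le\|S(x-c_x)\|$.

Let $c_P$ minimize $\|S(g-c)\|$ over $C$. Then $\|S(x-c_P)\|\le3\|S(x-c_x)\|$. Squaring, summing and applying Lemma A.1 to both sides proves the claim. ∎

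We now analyze Algorithm 1. At a block that is cut, let $\nu$ be the measure with density $s/b(s)$ on the triples $(j,\sigma,s)$. Its total mass $N$ is finite, and it is positive because at least two centroids are alive. Step 1 ensures $q\le2/3$. Hence $b$ is non-decreasing and $b\ge b_0:=\ln(3/2)>0.4$.

Let $f^+W$ and $f^-W$ be the total weights of the outer and inner children before Step 4. Treating separately the centroids with $Z\ge s/2$ and those with $Z<s/2$ gives
$$q(s)\le f^+\le e^{-b(s)}+e^{-b(s)/(2\delta)}\le e^{-b(s)/2}\le\tfrac56 . \tag{3}$$
The third inequality uses $e^{-b}\le2/3$ and $\delta\le1/10$.

**Lemma A.3.** *The expected number of cuts made by Algorithm 1 is at most $48K^{1+3\gamma}/\gamma$. Every list has at most $1+7\ln K$ anchors.*

**Proof.** We show that each cut decreases the sum of the values $W^{1+\gamma}$ in expectation. We have $f^++f^-=1+\omega(s)$, where
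$$\omega(s)=\mathbb E_{c\sim\pi}\exp\Big(-\frac{b(s)|Z(c)-s|}{\delta s}\Big).$$
By (3), $(f^+)^\gamma\le1-\gamma/6$. Since $f^-\le1$,
$$(f^+)^{1+\gamma}+(f^-)^{1+\gamma}\le1+\omega(s)-\tfrac\gamma6\,q(s). \tag{4}$$

Fix $(j,\sigma)$ and put
$$Q=\int q\,d\nu=\mathbb E_{c\sim\pi}\int_0^{Z(c)_+}\frac{s\,ds}{b(s)} .$$
We claim that $\int\omega\,d\nu\le173\,\delta Q$.

The centroids with $Z<s/2$ contribute to $\omega(s)$ at most
$$q(s/2)^{1/(2\delta)}\le(2/3)^{1/(2\delta)-1}q(s/2)\le3\delta\,q(s/2).$$
Substituting $s=2v$ and using $b(2v)\ge b(v)$ gives $\int q(s/2)\,d\nu\le4Q$. Their total contribution is therefore at most $12\delta Q$.

For the remaining terms, fix a centroid with $z=Z(c)>0$ and integrate over $0<s\le2z$. Put
$$J=\int_0^{z/2}\frac{s\,ds}{b(s)}\ge\frac{z^2}{8\,b(z/2)} .$$
The range $s\le z/2$ contributes at most $e^{-b_0/\delta}J\le\delta J$. The range $z/2\le s\le2z$ contributes at most
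$$\frac{2z}{b(z/2)}\int_{\mathbb R}e^{-b_0|z-s|/(2\delta z)}\,ds\le\frac{20\,\delta z^2}{b(z/2)}\le160\,\delta J .$$
Setting $J=0$ when $z\le0$, we have $\mathbb E_\pi J\le Q$. This proves the claim. In particular, $\int\omega\,d\nu\le\gamma Q/12$.

Let $z^*$ be the largest value of $Z$ over the alive centroids. If $z^*\le0$, the pair $(j,\sigma)$ has no mass. Otherwise its mass lies in $(0,2z^*]$, and the same substitution shows that at least a quarter of it lies in $(0,z^*]$. On that interval, $q\ge\tau/W$. Hence the sum of $Q$ over all pairs $(j,\sigma)$ is at least $\tau N/(4W)$.

By (4), a cut decreases the sum of the values $W^{1+\gamma}$, in expectation, by at least
$$W^{1+\gamma}\cdot\frac{\gamma}{12}\cdot\frac{\tau}{4W}\ge\frac{\gamma\tau^2}{48}.$$
Step 4 only decreases this sum further. The sum is non-negative and initially at most $K^{1+\gamma}$, so adding over the levels of the tree proves the first assertion. In particular, the algorithm terminates almost surely.

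When an anchor is appended, each open coordinate half-space determined by it has weight at most $W/2$. Weights never increase. When the next anchor is appended, the total weight $W'$ therefore satisfies $\frac23W'<\frac12W$. Anchors are appended only when $\tau\le W\le K$, so there are at most $1+\ln(K/\tau)/\ln(4/3)\le1+7\ln K$ of them. ∎

The next lemma compares the penalties paid by a centroid with the progress made along the same path. The comparison covers all distance scales at once.

**Lemma A.4.** *For a final block $B$, let $C_B$ consist of one closest centroid to each of its anchors. For every $x\in\mathbb R^d$, the final block $B$ containing $x$ satisfies*
$$\mathbb E\min_{c\in C_B}\|x-c\|^2\le O(\gamma^{-2})\,\|x-c_x\|^2 .$$

**Proof.** Put $c=c_x$ and $r=\|x-c\|$. Let $t$ run over the cuts on the path of $x$ that are drawn while $c$ is alive. Write $a_t$ for the current anchor, $N_t$ for the mass of $\nu$, and $\mathbb E_t$ for expectation given the earlier cuts. Define

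- $M_t=(\|c-a_t\|-r)_+^2$;
- $A_t$, the decrease of $\ln w_c$ in Step 3, in the child containing $x$;
- $G_t=b(s)$ if $x$ enters the outer child, and $G_t=0$ otherwise.

A penalty occurs only if the threshold $\theta=a_j+\sigma s$ lies between $x_j$ and $c_j$. The factor $b(s)/s$ in the penalty cancels the density of $\nu$. Thus
$$\mathbb E_tA_t\le\frac1{\delta N_t}\sum_j\int_{\min\{x_j,c_j\}}^{\max\{x_j,c_j\}}|c_j-\theta|\,d\theta=\frac{r^2}{2\delta N_t}.$$

Let $y_j=(|c_j-(a_t)_j|-|x_j-c_j|)_+$, so that $\|y\|^2\ge M_t$. Suppose that $\sigma$ is the sign of $c_j-(a_t)_j$ and that $s<y_j$. Then $x$ enters the outer child, and $b(s)$ is finite because $c$ is alive and $Z(c)\ge s$. Therefore
$$\mathbb E_tG_t\ge\frac1{N_t}\sum_j\int_0^{y_j}s\,ds\ge\frac{M_t}{2N_t}.$$
Combining the two estimates gives
$$M_t\,\mathbb E_tA_t\le\frac{r^2}{\delta}\,\mathbb E_tG_t . \tag{5}$$

By (3), cut $t$ multiplies $W$ by at most $e^{-G_t/2}$. Before the last of these cuts, $W\ge\tau$. Also, every finite value of $b$ is at most $\ln(K/\tau)$. Hence, in every outcome,
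$$\sum_tG_t\le3\ln(K/\tau)\le6\ln K .$$

Let $M$ be the minimum of $(\|c-a\|-r)_+^2$ over the final list. If $c$ is alive in the final block, it is the only alive centroid and equals the last anchor, so $M=0$. Otherwise $\sum_tA_t>\gamma\ln K$. In both cases, $M\gamma\ln K\le\sum_tM_tA_t$. Taking expectations and using (5),
$$\mathbb EM\le\frac{6r^2}{\gamma\delta}.$$

If the anchor $a$ attains $M$, its closest centroid is within $r+2\|c-a\|\le3r+2\sqrt M$ of $x$. This proves the lemma. ∎

**Proof of Theorem 3.** We may assume $\gamma\ge1/(1+\ln K)$, since the partition for this value also satisfies the statement for smaller values.

By Lemmas A.3 and A.4 and Markov's inequality, some outcome of Algorithm 1 has $O(K^{1+3\gamma}/\gamma)$ blocks and satisfies
$$\sum_BE^{D\cap B}(C_B)\le O(\gamma^{-2})E^D(C).$$
Here $|C_B|\le K_1$, where we define $K_0=K$ and $K_{i+1}=1+\lfloor7\ln K_i\rfloor$.

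Apply the same fact inside each block, with centroids $C_B$ and $\gamma=1$, and then once more inside each resulting block. This multiplies the number of blocks by $O(K_1^4K_2^4)$ and the error by a constant. Every block now has at most $K_3$ centroids.

Finish each block with Lemma A.2. This multiplies the number of blocks by $K_3^{O(K_3^2)}$ and the error by at most $27$. Each of $1/\gamma$, $K_1$, $K_2^4$ and $K_3^{O(K_3^2)}$ is $O(\ln K)$, which gives the stated size. The inequality for $\Delta(\mathcal P)$ follows from (1). ∎

We turn to the refinement. The first of its two lemmas treats a single scale.

**Lemma A.5.** *Let $0<\varepsilon\le1/2$, and suppose that $\|x\|,\|c_x\|\le R$ for all $x\in D$. There is a recursive partition with $K^{O(1/\varepsilon)}$ blocks, none of them empty, such that the labels $z_P=|P|^{-1}\sum_{x\in P}c_x$ satisfy*
$$\sum_P\sum_{x\in P}\|x-z_P\|^2\le E^D(C)+O(\varepsilon)\,nR^2 .$$

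**Proof.** Let $X$ be uniform on $D$, let $Y=c_X$, and write $p(B)=\Pr(X\in B)$. Put $q_0=\varepsilon^2/K$. Call a cut of $B$ *balanced* if each side has conditional probability at least $q_0$. Let $g(B)\in[0,1]$ be the largest gain ratio of a balanced cut, or zero if there is none.

*The error of one block.* Condition on $X\in B$ and let $z=\mathbb EY$. We claim that
$$\mathbb E\|X-z\|^2-\mathbb E\|X-Y\|^2\le\big(676\,g(B)+8\varepsilon\big)R^2. \tag{6}$$
The left side equals $\sum_j\big(2\operatorname{Cov}(X_j,Y_j)-\operatorname{Var}Y_j\big)$.

Let $l_j$ be the smallest value with $\Pr(X_j\le l_j)\ge q_0$, and let $u_j$ be the largest value with $\Pr(X_j\ge u_j)\ge q_0$. Let $\widetilde X_j$ be $X_j$ clipped to $[l_j,u_j]$. Every non-trivial threshold for $\widetilde X_j$ is a balanced cut, and clipping does not increase variance. Theorem 2 gives
$$2\operatorname{Cov}(\widetilde X_j,Y_j)-\operatorname{Var}Y_j\le\operatorname{Var}\big(\mathbb E[\widetilde X_j\mid Y]\big)\le676\,g(B)\operatorname{Var}X_j .$$
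These terms sum to at most $676\,g(B)R^2$.

The interval $[l_j,u_j]$ contains a median of $X_j$, so $\mathbb E\|X-\widetilde X\|^2\le2\sum_j\operatorname{Var}X_j\le2R^2$. Moreover, $\Pr(X_j\ne\widetilde X_j)\le2q_0$. With $y$ ranging over the values of $Y$, we also have $\sum_j\max_y(y_j-z_j)^2\le4KR^2$. By Cauchy–Schwarz, the remaining terms sum to
$$2\,\mathbb E\langle X-\widetilde X,Y-z\rangle\le2\sqrt{2R^2}\sqrt{2q_0\cdot4KR^2}=8\varepsilon R^2 .$$
This proves (6). It now suffices to find a partition of the required size with $\sum_Bp(B)g(B)\le2\varepsilon$.

*First truncation.* Split every block with $g(B)>0$ by a balanced cut attaining $g(B)$. This produces a finite tree. Let $H_B$ be the entropy of the cut at $B$, conditional on $X\in B$. Let $\kappa(B)$ be the sum of these entropies over the strict ancestors of $B$. The chain rule for mutual information gives
$$\sum_{B\text{ internal}}p(B)\,g(B)\,H_B\le H(Y)\le\ln K .$$

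For $t\ge0$, obtain $\mathcal B_t$ by stopping each path at a leaf, or at the first block with $\kappa(B)+H_B>t$. An internal block belongs to $\mathcal B_t$ exactly when $\kappa(B)\le t<\kappa(B)+H_B$, and leaves have $g=0$. Averaging over $t\in[0,T]$, with $T=\varepsilon^{-1}\ln K$, we find a value of $t$ for which
$$\sum_{B\in\mathcal B_t}p(B)g(B)\le\varepsilon .$$

*Second truncation.* Put $\lambda=1/\ln(1/q_0)$ and $p_0=e^{-2T}\varepsilon^{1/\lambda}$. Stop a path earlier if it reaches a block with $p(B)<p_0$, and call such a block *light*. All final blocks have probability at least $q_0p_0$. Their number is therefore at most
$$\frac1{q_0p_0}=K^{2/\varepsilon}(K/\varepsilon^2)^{1+\ln(1/\varepsilon)}=K^{O(1/\varepsilon)} .$$

If the sides of a balanced cut have conditional probabilities $q_1,q_2$, then $\lambda\ln(1/q_i)\le1$. Using $e^v\le1+2v$ on $[0,1]$, we get
$$q_1^{1-\lambda}+q_2^{1-\lambda}\le1+2\lambda H_B\le e^{2\lambda H_B}.$$
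Thus the sum of $\Phi(B)=p(B)^{1-\lambda}e^{-2\lambda\kappa(B)}$ does not increase under a cut, and it is at most one over the final blocks.

A light block has $\kappa(B)\le T$, so $p(B)\le\varepsilon\,\Phi(B)$. The light blocks therefore have total probability at most $\varepsilon$. All other final blocks belong to $\mathcal B_t$. Hence $\sum_Bp(B)g(B)\le2\varepsilon$. ∎

To separate the scales, we estimate a Euclidean norm by nested boxes. The use of exponential variables for norm estimation is standard; see [16].

**Lemma A.6.** *Let $0<\varepsilon\le1/2$, and let $\Lambda\subset2^{\mathbb Z}$ be finite. There are radii $R(x)\in2^{\mathbb Z}\cup\{0\}$ and a recursive partition with $(1+4d|\Lambda|)^{O(\ln(1/\varepsilon))}$ blocks such that*
$$\sum_{x\in D}R(x)^2\le576\sum_{x\in D}\|x\|^2,\qquad \sum_{x\in D:\,\|x\|>R(x)}\|x\|^2\le3\varepsilon\sum_{x\in D}\|x\|^2 .$$
*On each block, either $R$ is constant with a value in $\Lambda$, or it takes no value in $\Lambda$.*

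**Proof.** Let $t$ be the least odd integer that is at least $\max\{3,\ln(1/\varepsilon)\}$. Take independent exponential variables $\xi_{ij}$ of mean one, and put
$$M_i(x)=\max_j\frac{|x_j|}{\sqrt{\xi_{ij}}},\qquad i=1,\dots,t.$$
Then $M_i(x)^2$ has the law of $\|x\|^2/\xi$, with $\xi$ exponential of mean one. Let $M(x)$ be the median of the $M_i(x)$. Let $R(x)$ be the least power of two that is at least $2M(x)$, with $R(0)=0$.

For $x\ne0$ and $u\ge4$, a union bound over subsets of $\{1,\dots,t\}$ gives
$$\Pr\big(R(x)<\|x\|\big)\le2^te^{-2t}\le\varepsilon,\qquad \Pr\big(M(x)^2>u\|x\|^2\big)\le2^tu^{-t/2}\le(4/u)^{3/2}.$$
Hence $\mathbb EM(x)^2\le12\|x\|^2$ and $\mathbb ER(x)^2\le192\|x\|^2$. By Markov's inequality, both stated bounds hold with positive probability.

For $\rho\in\Lambda$, we have $R(x)=\rho$ exactly when $\rho/4<M(x)\le\rho/2$. It therefore suffices to compare each $M_i(x)$ with at most $2|\Lambda|$ numbers. For fixed $i$, the sets $\{M_i\le u\}$ are nested boxes. Cutting along their faces from the outside inwards uses at most $4d|\Lambda|$ cuts. The common refinement of these $t$ recursive partitions is recursive and has the stated size. ∎

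**Proof of Theorem 4.** After rescaling $\varepsilon$, it suffices to obtain the ratio $1+O(\varepsilon)$ for $\varepsilon\le1/2$. By (1), it also suffices to attain this ratio with one label per block, taken from the convex hull of $C$.

Apply Lemma A.1 with $\eta=\varepsilon$. A recursive partition of the retained, rescaled coordinates defines a recursive partition of $\mathbb R^d$. Labels in the convex hull of $SC$ lift to the convex hull of $C$, and all errors change by factors $1+O(\varepsilon)$. We may therefore assume that $d=O(K^2/\varepsilon^2)$.

Apply Theorem 3 with $\gamma=1$. Fix one of its parts $P$, and translate the space so that $c_P=0$. Since $0\in C$, we have $\|c_x\|\le2\|x\|$. Apply Lemma A.6 to $P$ with
$$\Lambda=\{\rho\in2^{\mathbb Z}:\ \varepsilon\rho<\|c\|\le2\rho\text{ for some }c\in C\},$$
so that $|\Lambda|=O(K\ln(1/\varepsilon))$. Call $x$ *good* if $\|x\|\le R(x)$. There are two kinds of blocks.

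- If $R$ takes no value in $\Lambda$, give the block the label $0$. A good instance has $\|c_x\|\le2R(x)$, and hence $\|c_x\|\le\varepsilon R(x)$. Therefore $\|x\|^2\le\|x-c_x\|^2+2\varepsilon R(x)^2$.

- If $R$ equals $\rho\in\Lambda$, apply Lemma A.5, with radius $2\rho$, to the good instances of the block. The other instances follow the same cuts. If there are no good instances, use the label $0$. All labels have norm at most $2\rho$.

In either case, an instance that is not good has error at most $9\|x\|^2$. By Lemma A.6, the error on $P$ is at most
$$E^P(C)+O(\varepsilon)\sum_{x\in P}R(x)^2+27\varepsilon\sum_{x\in P}\|x\|^2\le E^P(C)+O(\varepsilon)\sum_{x\in P}\|x-c_P\|^2 .$$
Summing over $P$ and using Theorem 3 gives $(1+O(\varepsilon))E^D(C)$. The number of blocks is
$$K^{O(1)}\cdot(K/\varepsilon)^{O(\ln(1/\varepsilon))}\cdot K^{O(1/\varepsilon)}=K^{O(1/\varepsilon)}. \qquad ∎$$

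The following three proofs establish the results of Section 3.

**Proof of Theorem 5.** A dataset of $K$ distinct points shows that $L(K,\alpha)\ge K$. We may therefore assume that $K$ exceeds an absolute constant. Put
$$m=\lceil12\sqrt\alpha\rceil\le13\sqrt\alpha,\qquad h=\lfloor\tfrac12\log_2K\rfloor .$$
It suffices to prove $L(K,\alpha)=\Omega(K^{1+1/(8m)})$. If $h<30m$, then $K^{1/(8m)}\le2^8$ and we are done. Assume $h\ge30m$.

Let $d=\lceil384\ln K\rceil$, and draw $v^1,\dots,v^K$ independently and uniformly from $\{1,\dots,m\}^d$. The $y$-th cloud is $v^y+\{0,1\}^d$, and $D$ consists of the $K$ clouds. Using their centers gives $OPT_K\le nd/4$.

For $y\ne y'$, each $(v^y_j-v^{y'}_j)^2$ lies in $[0,m^2]$ and has mean $(m^2-1)/6\ge m^2/8$. By Hoeffding's inequality, all pairs satisfy
$$\|v^y-v^{y'}\|\ge m\sqrt d/4, \tag{7}$$
except with probability at most $K^2e^{-d/128}\le1/K$.

Without changing the partition of $D$, we may restrict attention to cuts $x_j\le\theta$, with $\theta\in\{1,\dots,m\}$, that leave points of the grid $\{1,\dots,m+1\}^d$ in both children. A cut on the path of $x=v+\xi$ is a *hit* if $\theta=v_j$. Call $x$ *exceptional* if its path has at least $h$ cuts and the first $h$ contain at most $h/(4m)$ hits.

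*A fixed tree.* Let $v$ and $\xi\in\{0,1\}^d$ be uniform. Call a cut *fresh* if its coordinate has had no earlier hit on the path. At each fresh cut, reveal whether $v_j<\theta$, $v_j=\theta$ or $v_j>\theta$. At a hit, reveal $\xi_j$ as well. This information determines the path.

Before a fresh cut, $v_j$ is uniform on the integers strictly between the earlier thresholds that bound it, initially $0$ and $m+1$. The threshold $\theta$ is one of these integers. Each fresh cut is therefore a hit with conditional probability at least $1/m$.

A coordinate is cut at most $m$ times on a path. An exceptional path thus has at least $3h/4$ fresh cuts among its first $h$. By stochastic domination and Chebyshev's inequality,
$$\Pr(x\text{ is exceptional})\le\Pr\Big(\mathrm{Bin}\big(\lceil3h/4\rceil,\tfrac1m\big)\le\frac h{4m}\Big)\le\frac{3m}h\le\frac1{10}.$$

*All trees.* Being exceptional depends only on the first $h$ levels of the tree, for which there are at most $(dm+1)^{\sqrt K}$ possibilities. For each one, the exceptional fractions of the $K$ clouds are independent. By Hoeffding's inequality, their average exceeds $1/5$ with probability at most $e^{-K/50}$. Since $dm=O(\ln^2K)$, we can fix a dataset that satisfies (7) and has at most $n/5$ exceptional instances for every tree.

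*The error.* Consider a recursive partition with $|\mathcal P|\le\frac15K2^{h/(4m)}$. Say that an instance is *served* if its representative is at distance less than $m\sqrt d/8$ from the center of its cloud. By (7), each block serves instances of at most one cloud.

Blocks of depth less than $h$ serve at most $2^hn/K\le n/10$ instances. Every other served instance is exceptional or has more than $h/(4m)$ hits. Each hit fixes a different coordinate of $\xi$. In the latter case, the block therefore contains at most a fraction $2^{-h/(4m)}$ of the cloud it serves. Such blocks serve at most $n/5$ instances in total.

Hence at least $n/2$ instances are not served. Each is at distance at least $m\sqrt d/8-\sqrt d/2\ge m\sqrt d/16$ from its representative. Consequently,
$$\Delta(\mathcal P)\ge\frac{nm^2d}{512}>\alpha\,\frac{nd}4\ge\alpha\,OPT_K .$$
It follows that $L(K,\alpha)>\frac15K2^{h/(4m)}\ge\frac1{10}K^{1+1/(8m)}$. ∎

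**Proof of Theorem 6.** Choose a rational $\rho>0$ with $8\varepsilon\le\rho^2\le9\varepsilon$, so that $\rho\le1/2$. Let $d\ge\max\{K,2\rho^{-4}\ln K\}$ be a power of two. Let $v^1,\dots,v^K\in\{\pm1\}^d$ be distinct rows of a Hadamard matrix.

Take $Y$ uniform on $\{1,\dots,K\}$ and put $X_j=v^Y_j\xi_j$, where the $\xi_j$ are independent signs of mean $\rho$, independent of $Y$. Let $D$ consist of the points of $\{\pm1\}^d$, with multiplicities proportional to the law of $X$. The centroids $\rho v^y$ give $OPT_K\le nd(1-\rho^2)$.

A partition into hyperrectangles with $L$ non-empty blocks divides the cube into $L$ subcubes. Let $B$ be the subcube containing $X$, and let $J(B)$ be its set of fixed coordinates. Flipping a free coordinate does not change the subcube. The event $j\in J(B)$ therefore does not depend on $X_j$, and it is independent of $\xi_j$.

Let $H_\rho=H(\xi_j)$, so that $H_\rho\ge1/2$ and $\ln2-H_\rho\le\rho^2$. Then
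$$H(B\mid Y)=\mathbb E\sum_{j\in J(B)}\ln\frac2{1+\rho\xi_j}=H_\rho\,\mathbb E|J(B)| .$$
The numbers $2^{-|J(B)|}$ sum to one over the subcubes, so $H(B)\le\ln2\cdot\mathbb E|J(B)|$. As $H(B\mid Y)\le\ln L$, we obtain
$$\mathbb E|J(B)|\le2\ln L,\qquad I(Y;B)\le2\rho^2\ln L .$$

Suppose that $\ln L<\ln K/(12\rho^2)$, so that $I(Y;B)<\frac16\ln K$. Let $s=\mathbb E\sum_y\Pr(Y=y\mid B)^2$. This is the probability of guessing $Y$ by sampling from its conditional law given $B$. Data processing gives $\mathrm{kl}(s\|1/K)\le I(Y;B)$.

On the other hand, $\mathrm{kl}(\frac34\|\frac1K)\ge\frac16\ln K$. This is a direct computation for $K=2$, and for $K\ge3$ it follows from $\mathrm{kl}(\frac34\|\frac1K)\ge\frac34\ln K-0.57$. Hence $s<3/4$.

For $j\notin J(B)$, we have $\mathbb E[X_j\mid B]=\rho\sum_y\Pr(Y=y\mid B)\,v^y_j$. The $v^y$ are orthogonal, so
$$\mathbb E\big\|\mathbb E[X\mid B]\big\|^2\le\mathbb E|J(B)|+\rho^2ds\le\tfrac78\rho^2d .$$
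Therefore
$$\Delta(\mathcal P)\ge nd\big(1-\tfrac78\rho^2\big)>\big(1+\tfrac{\rho^2}8\big)\,nd(1-\rho^2)\ge(1+\varepsilon)OPT_K .$$
The ratio $1+\varepsilon$ thus requires $L\ge K^{1/(12\rho^2)}\ge K^{1/(108\varepsilon)}$. ∎

**Proof of Proposition 7.** Let $\mathbf 1$ be the all-ones vector of $\mathbb R^{d_1}$, where $d_1=\lceil5\alpha d_2\rceil$. Take $D=\{-\mathbf 1,\mathbf 1\}\times\{0,3\}^{d_2}$. Then $n=2^{d_2+1}$ and $OPT_2\le9nd_2/4$.

Suppose that a block contains two different patterns from $\{0,3\}^{d_2}$. All its ancestors have a side of length $3$, while their first $d_1$ sides have length at most $2$. They were therefore cut in the last $d_2$ coordinates. The block thus contains both instances of each of its patterns, and each of its instances contributes at least $d_1$ to the scatter.

Every other block has at most two instances. If $|\mathcal P|<n/4$, it follows that $\Delta(\mathcal P)>nd_1/2>\alpha\, OPT_2$. ∎

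It remains to combine the upper and lower bounds.

**Proof of Theorem 1.** Take $C$ optimal, and note that $\varphi(\alpha)\ge\max\{1/\sqrt\alpha,1/(\alpha-1)\}$. Let $\alpha_0\ge2$ be an absolute constant such that the ratio in Theorem 3 is at most $\alpha_0\gamma^{-2}$.

If $\alpha\ge\alpha_0$, apply Theorem 3 with $\gamma=\sqrt{\alpha_0/\alpha}\le\sqrt{\alpha_0}\,\varphi(\alpha)$. Otherwise, apply Theorem 4 with $\varepsilon=\min\{\alpha-1,1\}$, for which $1/\varepsilon\le\sqrt{\alpha_0}\,\varphi(\alpha)$. This proves the upper bound.

If $\varepsilon=\alpha-1\le1/216$, the exponent in Theorem 6 is at least $1+1/(216\varepsilon)\ge1+\varphi(\alpha)/432$. Otherwise $\varphi(\alpha)\le217/\sqrt\alpha$, and Theorem 5 gives the lower bound. ∎

## References

[1] M. Capó, A. Pérez and J. A. Lozano, "An efficient K-means clustering algorithm for massive data," arXiv:1801.02949, 2018.

[2] M. Capó, A. Pérez and J. A. Lozano, "An efficient K-means algorithm for massive data," arXiv:1605.02989, 2016.

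[3] S. Har-Peled and S. Mazumdar, "On coresets for k-means and k-median clustering," *STOC*, 2004.

[4] S. Dasgupta and Y. Freund, "Random projection trees for vector quantization," arXiv:0805.1390, 2008.

[5] I. Aden-Ali, H. Ferhatosmanoglu, A. Greaves-Tunnell, N. Mishra and T. Wagner, "Quantization for vector search under streaming updates," arXiv:2512.18335, 2025.

[6] S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian, "Explainable k-means and k-medians clustering," *ICML*, 2020.

[7] A. Gupta, M. R. Pittu, O. Svensson and R. Yuan, "The price of explainability for clustering," arXiv:2304.09743, 2023.

[8] B. Gamlath, X. Jia, A. Polak and O. Svensson, "Nearly-tight and oblivious algorithms for explainable clustering," *NeurIPS*, 2021.

[9] N. Frost, M. Moshkovitz and C. Rashtchian, "ExKMC: Expanding explainable k-means clustering," arXiv:2006.02399, 2020.

[10] K. Makarychev and L. Shan, "Explainable k-means. Don't be greedy, plant bigger trees!," *STOC*, 2022; arXiv:2111.03193.

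[11] C. Boutsidis and M. Magdon-Ismail, "Deterministic feature selection for k-means clustering," arXiv:1109.5664, 2011.

[12] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *STOC*, 2015.

[13] J. R. Quinlan, "Induction of decision trees," *Machine Learning*, vol. 1, 1986.

[14] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, 1994.

[15] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *Journal of Computer and System Sciences*, vol. 58, 1999.

[16] A. Andoni, "High frequency moments via max-stability," *ICASSP*, 2017.
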